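# The Exact Gaussian-Complexity Lower Bound for Agnostic PAC Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontorovich and Pinelis found the exact asymptotics of the minimax expected excess risk for the class of all labelings of $d$ points. For that class, the risk multiplied by $\sqrt m$ tends to $0.4260\ldots$ times the Gaussian complexity, where $m$ is the sample size. We determine how much of this lower bound survives for an arbitrary class of binary classifiers under a given marginal distribution. The best universal factor is
$$\kappa=\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}=0.30028\ldots$$
That this factor is valid follows from a known argument with a Gaussian prior. Our contribution is that it cannot be increased. We construct classes of deterministic binary classifiers, under the uniform marginal, for which no prior on the label distribution is appreciably harder than a Gaussian one. They can be learned from fewer than half as many examples as a shattered set of the same complexity.

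## 1. Introduction

Let $\mathcal X$ be a finite set, and let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ be a class of at least two hypotheses. The law of a labeled example $(X,Y)$ is described by its *marginal* $p_x=\mathsf P(X=x)>0$ and its *bias* $\beta_x=\mathsf E(Y\mid X=x)\in[-1,1]$. The excess risk of $h\in\mathcal H$ is
$$\mathsf P(h(X)\ne Y)-\min_{h'\in\mathcal H}\mathsf P(h'(X)\ne Y)=\max_{h'\in\mathcal H}\frac12\sum_xp_x\beta_x\big(h'(x)-h(x)\big).\tag{1.1}$$
As in [9], a learning algorithm $L$ receives $m$ independent examples, may randomize, and returns a member of $\mathcal H$. Its expected excess risk (EER) is denoted by $\mathfrak R_m(L;p,\beta)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $g$ for a standard normal vector.

The following is due to Kontorovich and Pinelis [9].

**Theorem A.** *Let $|\mathcal X|=d$ and $\mathcal H=\{-1,1\}^{\mathcal X}$. As $m/d\to\infty$,*
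$$\inf_L\sup_{p,\beta}\mathfrak R_m(L;p,\beta)\sim c_\infty\sqrt{d/m},\qquad c_\infty=\max_{z>0}z\Phi(-z)=0.16997\ldots$$
*The asymptotics are the same if $p$ is fixed to be uniform, or if $L$ is any empirical risk minimizer (ERM).*

Applied to another class, this theorem uses a shattered set and nothing else. Upper bounds use the whole class, through its *Gaussian complexity*
$$w(\mathcal H,p):=\frac12\,\mathsf E\max_{h\in\mathcal H}\sum_x\sqrt{p_x}\,g_xh(x).$$
This is the limit of $\sqrt m$ times the Rademacher complexity of the loss class. We compare it with
$$c(\mathcal H,p):=\lim_{m\to\infty}\sqrt m\,\inf_L\sup_\beta\mathfrak R_m(L;p,\beta).$$
For the class in Theorem A and the uniform marginal, $w=\sqrt{d/(2\pi)}$, so that
$$c/w=\sqrt{2\pi}\,c_\infty=0.4260\ldots\tag{1.2}$$
Shattered sets are the easiest classes of a given VC dimension. Are they also the easiest classes of a given Gaussian complexity? If they are not, what is the exact lower bound on $c/w$?

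Learning under a fixed marginal goes back to Benedek and Itai [1]. Recent agnostic bounds, both distribution-free [12] and marginal-dependent [3], determine rates up to universal constants. Hirano and Porter [7] used Gaussian limit experiments to find exact minimax regrets for a choice between two actions. Lecué and Mendelson [10] bounded the risk of ERM from below in terms of a Gaussian supremum.

The closest earlier result is that of Maiti, Xu and Jamieson [11]; see also [2]. For linear bandits with a fixed design, they use a Gaussian prior to bound the regret of every procedure from below by a multiple of the Gaussian width. That bound is visibly wasteful for classification: the two-point prior of [9] improves on it for shattered sets, and a planted hypothesis improves on it for orthogonal classes. We show that, nevertheless, no improvement holds for all classes of binary classifiers.

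The results are stated and discussed in Section 2 and proved in Section 3. Two regularity lemmas and the passage to the Gaussian limit are deferred to Appendices A and B.

## 2. Results: statements and discussion

For a nonempty finite set $K\subset\mathbb R^n$, let
$$M_K(\theta):=\max_{k\in K}\langle\theta,k\rangle,\qquad w(K):=\mathsf EM_K(g).$$
A *rule* $\delta$ observes $Z=\theta+g$ and selects a point of $K$, possibly at random. Its *realized regret* is $M_K(\theta)-\langle\theta,\delta(Z)\rangle$, and its *regret* $\rho_\delta(\theta)$ is the mean of this quantity. Put
$$R(K):=\inf_\delta\sup_{\theta\in\mathbb R^n}\rho_\delta(\theta).$$
A *box* is a set $\prod_x\{-a_x,a_x\}$ with all $a_x>0$. Up to a scalar factor, subsets of boxes are the same as the sets
$$K(\mathcal H,p):=\big\{\tfrac12(\sqrt{p_x}\,h(x))_{x\in\mathcal X}:h\in\mathcal H\big\}.$$
Clearly $w(K(\mathcal H,p))=w(\mathcal H,p)$.

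The first two statements are background. One is a standard local asymptotic argument. The other is the Gaussian-prior argument of [11], with the variance optimized.

**Proposition 2.1.** *The limit $c(\mathcal H,p)$ exists and equals $R(K(\mathcal H,p))$. Every ERM satisfies $\limsup_m\sqrt m\sup_\beta\mathfrak R_m\le w(\mathcal H,p)$.*

**Proposition 2.2.** *For all $\mathcal H$ and $p$, one has $\kappa\,w(\mathcal H,p)<c(\mathcal H,p)\le w(\mathcal H,p)$.*

Our main result is that the constant $\kappa$ is exact.

**Theorem 2.3.** *For every natural $j$ there are a finite set $\mathcal X$ and a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ such that, for the uniform marginal $p$,*
$$0<c(\mathcal H,p)\le\Big(1+\frac2j\Big)\kappa\,w(\mathcal H,p).$$
*Hence $\inf_{\mathcal H,p}c(\mathcal H,p)/w(\mathcal H,p)=\kappa$, and the infimum is not attained.*

The sample size needed for a small EER is asymptotically proportional to $c^2$, and $2\pi c_\infty^2/\kappa^2=2.01\ldots$. This gives the comparison with shattered sets made in the abstract. The theorem has two further consequences.

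**Corollary 2.4.** *Every number in $(\kappa,1)$ equals $c(\mathcal H,p)/w(\mathcal H,p)$ for some $\mathcal H$ and $p$.*

**Corollary 2.5.** *For all $\mathcal H$ and $p$, every ERM satisfies $\limsup_m\sqrt m\sup_\beta\mathfrak R_m\le c(\mathcal H,p)/\kappa$. For every $\lambda<1/\kappa$ there is a class for which, under the uniform marginal, every ERM satisfies $\liminf_m\sqrt m\sup_\beta\mathfrak R_m\ge\lambda\,c(\mathcal H,p)$.*

Thus the last assertion of Theorem A extends to general classes with a loss of exactly $1/\kappa=3.330\ldots$ in the worst case.

**Remark 2.6.** In these statements the marginal is fixed, and $m\to\infty$ after the class has been chosen. The classes constructed are extremely large. If both $c$ and $w$ are maximized over $p$, the best constant lies between $\kappa$ and (1.2), and we do not determine it.

**Remark 2.7.** If hypotheses could take real values, a fine net of a high-dimensional sphere would be the natural example for Theorem 2.3. Binary classifiers cannot imitate such a net, because three points of a box never form an obtuse triangle.

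We use instead cubes placed in many different frames. Averaged over the frames, a cube behaves like a sphere. In any one frame, an adversary can exploit it by aligning the bias with its axes. We therefore arrange cubes in levels and let the vertex chosen at one level select the frames at the next. The adversary can align the bias with the frames of only a few vertices, and the learner can find out which vertices these are. If the best vertex is among them, the adversary gains at one level but gives away the answer at the preceding one. The gain turns out to be slightly smaller than the loss.

To make this precise, put
$$b:=\kappa\sqrt{2/\pi}=0.23959\ldots$$
Call a finite family $(K_e)_{e\in\mathcal E}$ of nonempty subsets of one box *$T$-learnable* if there are rules $\delta_e$ and $\delta'_e$ with values in $K_e$ such that, for all $\theta$,
$$\operatorname{ave}_e\rho_{\delta_e}(\theta)\le T,\qquad\max_e\rho_{\delta'_e}(\theta)\le T+b.\tag{2.1}$$
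Here $\operatorname{ave}$ is the uniform average. Theorem 2.3 is obtained by iterating the following step.

**Proposition 2.8.** *If $(K_e)$ is $T$-learnable and $\varepsilon>0$, there is a $(T+b+\varepsilon)$-learnable family all of whose members $K'$ satisfy*
$$w(K')\ge\operatorname{ave}_ew(K_e)+\sqrt{2/\pi}.$$

## 3. Proofs

We prove Proposition 2.2, then five lemmas, and then Proposition 2.8, Theorem 2.3 and the corollaries. Proposition 2.1 is proved in Appendix B.

We use two general facts.

- With finitely many actions and observation $\theta+g$, the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors. Indeed, the rules form a convex weak\*-compact subset of a finite power of $L^\infty$, on which the risk at each $\theta$ is affine and continuous. So the minimax theorem [5] applies.
- If one observes $\theta+sg$, which we call *noise level $s$*, then the minimax regret on $K$ is $sR(K)$, by homogeneity.

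**Proof of Proposition 2.2.** The upper bound is contained in Proposition 2.1. Let $K=K(\mathcal H,p)$ and $\theta\sim N(0,\sigma^2I)$. Then $\mathsf E(\theta\mid Z)=\sigma^2Z/(1+\sigma^2)$, so the Bayes regret is $(\sigma-\sigma^2/\sqrt{1+\sigma^2})\,w(K)$. With $y=\sigma/\sqrt{1+\sigma^2}$, the first factor is $y\sqrt{(1-y)/(1+y)}$, which is largest when $y^2+y=1$. Thus
$$\max_{\sigma\ge0}\Big(\sigma-\frac{\sigma^2}{\sqrt{1+\sigma^2}}\Big)=\kappa,\tag{3.1}$$
and $R(K)\ge\kappa w(K)>0$. The regret of a minimax rule is continuous and vanishes at $0$. Its Gaussian average is therefore strictly smaller than $R(K)$. ∎

The first lemma is the usual splitting of a Gaussian observation, as in aggregation [13].

**Lemma 3.1.** *Suppose each of finitely many actions $a$ has payoff $o_a+\langle\theta,k_a\rangle$, where $o_a$ and $k_a$ are known and $\|k_a\|\le D$. Take any $q$ rules for noise level $s>1$. There is a rule for noise level $1$ whose expected payoff, at every $\theta$, is at least the largest of their expected payoffs minus $C_sD\sqrt{\ln q}$. Here $C_s=s\sqrt{2/(s^2-1)}$.*

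**Proof.** Let $g'$ be an independent copy of $g$, and put
$$Z'=Z+\sqrt{s^2-1}\,g',\qquad Z''=Z-g'/\sqrt{s^2-1}.$$
These vectors are independent, and $Z'$ has noise level $s$. Apply the given rules to $Z'$, obtaining $a_1,\dots,a_q$. Among these actions, select one that maximizes $o_a+\langle Z'',k_a\rangle$.

Let $\xi=Z''-\theta$. The selected payoff is at least that of $a_i$ plus $\langle\xi,k_{a_i}\rangle-\max_l\langle\xi,k_{a_l}\rangle$. Given the actions, the first term has mean $0$, and the maximum has mean at most $C_sD\sqrt{\ln q}$. ∎

Next we bound the regret on a cube whose vertices carry arbitrary known rewards. What matters about the constant is that $0.477<2b=0.47918\ldots$.

**Lemma 3.2.** *Let $\emptyset\ne V\subseteq\{-1,1\}^r$ and $f:V\to\mathbb R$. There is a rule $\hat v\in V$, based on $Z=t+g$, such that for all $t\in\mathbb R^r$,*
$$\max_{v\in V}\big(f(v)+\langle t,v\rangle/r\big)-\mathsf E\big(f(\hat v)+\langle t,\hat v\rangle/r\big)\le0.477.$$

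**Proof.** Fix a finitely supported prior, and let $v^*=v^*(t)$ attain the maximum. We use posterior sampling (cf. [14]): draw $\hat v$ from the conditional law of $v^*$ given $Z$. Then $(Z,\hat v)$ and $(Z,v^*)$ have the same law. Since $t=Z-g$, the average regret equals
$$\frac1r\,\mathsf E\langle g,\hat v-v^*\rangle=\frac1r\sum_l\mathsf E\,g_l\mu_l,\qquad\mu_l:=\mathsf E(v_l^*\mid Z).$$
Fix $l$, and put $\gamma=-v_l^*g_l$ and $W=1-v_l^*\mu_l\ge0$. The variable $\gamma$ is standard normal. Since $\mathsf Ev_l^*\mu_l=\mathsf E\mu_l^2$, we have $\mathsf EW^2=\mathsf EW$. Hence, for $a>0$,
$$\mathsf Eg_l\mu_l=\mathsf E\gamma W=\mathsf E\big[(\gamma+a)W-aW^2\big]\le\frac{\mathsf E(\gamma+a)_+^2}{4a}=\frac{(1+a^2)\Phi(a)+a\phi(a)}{4a}.$$
For $a=0.8$ one has $\Phi(a)<0.7882$ and $\phi(a)<0.2897$, so the last expression is less than $0.477$. The minimax theorem completes the proof. ∎

For $f:\{-1,1\}^r\to\mathbb R$ and $B\subseteq\{-1,1\}^r$, define the loss
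$$\ell_{f,B}(t,v):=\max_u\big(f(u)+\langle t,u\rangle/r\big)-f(v)-\langle t,v\rangle/r+b\,\mathbf 1_B(v).\tag{3.2}$$
In the application, $f(v)$ is the best reward available at the later levels after choosing $v$. The set $B$ lists the choices after which the regret may be larger by $b$.

**Lemma 3.3.** *Let $\Lambda$ be given, and let $r$ be large enough. For all $f$ and all $B$ with $|B|\le\Lambda$, there is a rule $\hat v$, based on $t+g$, with $\mathsf E\ell_{f,B}(t,\hat v)\le2b$ for all $t$.*

**Proof.** Choose $s>1$ with $0.477s<0.478$, and let $2^r>\Lambda$. Take the rule of Lemma 3.2 on the complement of $B$, applied to $f/s$ and to the observation divided by $s$. Take also the constant rules with values in $B$.

If the maximum in (3.2) is attained outside $B$, the first rule has expected loss at most $0.477s$ at noise level $s$. Otherwise one of the constant rules has loss $b$. Lemma 3.1, with $D=r^{-1/2}$, gives expected loss at most $0.478+C_s\sqrt{\ln(\Lambda+1)/r}$. This is less than $2b$ for large $r$. ∎

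On average over the frames, the bound $2b$ can be halved. The set of frames is
$$\mathcal E_{r,N}:=\big\{e=(e_1,\dots,e_r):e_l\in\{-N^{-1/2},N^{-1/2}\}^N\big\}.$$
For $\theta=(\theta_1,\dots,\theta_r)\in(\mathbb R^N)^r$, let $t(e):=(\langle\theta_l,e_l\rangle)_{l\le r}$.

**Lemma 3.4.** *Let $\Lambda$ and $\varepsilon>0$ be given. Let $r$ be large enough, and then let $N$ be large enough. For all $f$ and all $B$ with $|B|\le\Lambda$, there are rules $\hat v_e$, based on $\theta+g$, such that for all $\theta$,*
$$\operatorname{ave}_{e\in\mathcal E_{r,N}}\mathsf E\,\ell_{f,B}\big(t(e),\hat v_e\big)\le b+\varepsilon.$$

**Proof.** Fix $s\in(1,2)$ with $sb<b+\varepsilon/2$. All $O(\cdot)$ bounds below are uniform in $\theta$, $f$ and $B$.

*Step 1: a list of candidate rules.* Put $f_B=f-b\mathbf 1_B$. Regard a whole family $(v_e)_e$ as one action, with payoff
$$\operatorname{ave}_ef_B(v_e)+\langle\theta,k\rangle,\qquad k=\frac1r\big(\operatorname{ave}_e\,v_{e,l}\,e_l\big)_{l\le r}.$$
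The functions $e\mapsto\sqrt N e_{lx}$ are orthonormal, so Bessel's inequality gives $\|k\|^2\le1/(rN)$. By Lemma 3.1, competing with $\exp(o(N))$ rules for noise level $s$ costs only $o(1)$.

Our candidates are indexed by sets $A_l\subseteq\{1,\dots,N\}$ with $|A_l|\le N^{3/4}$ and numbers $\lambda_l\in\{0,1/N,\dots,1\}$, for $l\le r$. There are $\exp(o(N))$ of them. Given $Z'=\theta+sg$ and $e$, a candidate computes
$$\tilde t_l=\sum_{x\in A_l}Z'_{lx}e_{lx}+\lambda_l\sum_{x\notin A_l}Z'_{lx}e_{lx}.$$
It returns the first maximizer $v$ of $f_B(v)+\langle\tilde t,v\rangle/r$. It suffices to show that, for each $\theta$, some candidate has average expected loss at most
$$sb+s\kappa\,\frac{1+\sqrt{2\ln(\Lambda+1)}}{\sqrt r}+O(N^{-1/8}).\tag{3.3}$$

Fix $\theta$, let $e$ be uniformly random, and write $t=t(e)$. Let $F(y)=\max_u(f(u)+\langle y,u\rangle/r)$, and define $F_B$ in the same way from $f_B$. The loss of a candidate is
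$$F(t)-F_B(\tilde t)+\frac1r\sum_lv_l(\tilde t_l-t_l).\tag{3.4}$$
The pairs $(t_l,\tilde t_l)$ are independent for different $l$.

*Step 2: the choice of candidate.* We choose $A_l$ and $\lambda_l$ so that
$$\mathsf E\,v_l(\tilde t_l-t_l)=O(N^{-1/8}).\tag{3.5}$$
Call $l$ *dense* if $|\theta_{lx}|>N^{1/4}$ for more than $N^{3/4}$ values of $x$.

For dense $l$, take $A_l=\emptyset$ and $\lambda_l=1$. Then $\tilde t_l=t_l+s\gamma$, where $\gamma$ is standard normal and independent of $t_l$. Given the other blocks, $v_l=\operatorname{sgn}(\tilde t_l-\tau)$ almost surely, for some number $\tau$. So the conditional mean in (3.5) is $2s\,\mathsf E\phi((t_l-\tau)/s)$.

By Erdős's theorem [4], a Rademacher sum having $n$ coefficients of modulus at least $\alpha$ lies in a given open interval of length $2\alpha$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Here $\alpha=N^{-1/4}$ and $n>N^{3/4}$. Thus $t_l$ lies in any unit interval with probability $O(N^{-1/8})$, and (3.5) follows.

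For the other $l$, take $A_l=\{x:|\theta_{lx}|>N^{1/4}\}$. Splitting the sums according to $A_l$ and suppressing the index $l$, we have
$$t_l=P+S,\qquad\tilde t_l=P+\zeta+\lambda(S+\omega\gamma).$$
Here $P,S,\zeta,\gamma$ are independent, and:

- $P=\sum_{x\in A_l}\theta_{lx}e_{lx}$;
- $S$ is a Rademacher sum with coefficients $|a_x|\le N^{-1/4}$ and variance $\sigma^2\le N^{1/2}$;
- $\zeta$ is centered normal with variance at most $s^2N^{-1/4}$;
- $\gamma$ is standard normal, and $0<\omega\le s$.

Take $\lambda$ within $1/N$ of $\lambda_*=\sigma^2/(\sigma^2+\omega^2)$. Then
$$\mathsf E\big|\tilde t_l-P-\lambda_*(S+\omega\gamma)\big|=O(N^{-1/8}).\tag{3.6}$$
Given $P$, $\zeta$ and the other blocks, $v_l=\psi(S+\omega\gamma)$ with $|\psi|\le1$. The function $\Psi(y)=\mathsf E\psi(y+\omega\gamma)$ satisfies $|\Psi''|\le2/\omega^2$. Under this conditioning, Gaussian integration by parts gives
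$$\mathsf E\,v_l\big(\lambda_*(S+\omega\gamma)-S\big)=(1-\lambda_*)\big(\sigma^2\mathsf E\Psi'(S)-\mathsf ES\Psi(S)\big).\tag{3.7}$$
For a random sign $\eta$, one has $\mathsf E\,a\eta\Psi(y+a\eta)=\frac{a^2}2\int_{-1}^1\Psi'(y+az)\,dz$. This differs from $a^2\mathsf E\Psi'(y+a\eta)$ by at most $|a|^3\sup|\Psi''|$. Summing over the terms of $S$, we bound the modulus of (3.7) by
$$(1-\lambda_*)\,\sigma^2N^{-1/4}\cdot2/\omega^2\le2N^{-1/4}.$$
Together with (3.6), this proves (3.5).

*Step 3: comparison of the two maxima.* Let $G_1,\dots,G_r$ be new independent standard normal variables. By the mean central limit theorem [6], the $L^1$-Wasserstein distance between $S$ and $N(0,\sigma^2)$ is at most $\sum|a_x|^3/\sigma^2\le N^{-1/4}$ (it is zero if $\sigma=0$).

So, for nondense $l$, the laws of $t_l$ and $\tilde t_l$ are within $O(N^{-1/8})$ of those of $y_l+\xi_l$ and $y_l$, respectively, where
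$$y_l=P+\hat\sigma G_l,\qquad\xi_l=(\sigma-\hat\sigma)G_l,\qquad\hat\sigma=\frac{\sigma^2}{\sqrt{\sigma^2+\omega^2}}.$$
By (3.1), $0\le\sigma-\hat\sigma\le s\kappa$.

For dense $l$, put $y_l=\tilde t_l$ and $\xi_l=0$. Replacing $t_l$ by $\tilde t_l$ in such a coordinate can only increase $\mathsf EF$, by Jensen's inequality.

Both $F$ and $F_B$ are $(1/r)$-Lipschitz in each coordinate. Hence
$$\mathsf EF(t)-\mathsf EF_B(\tilde t)\le\mathsf E\big[F(y+\xi)-F_B(y)\big]+O(N^{-1/8}).$$
Finally,
$$\begin{aligned}F(y+\xi)-F_B(y)&\le\max_v\big(b\mathbf 1_B(v)+\langle\xi,v\rangle/r\big)\\&\le\max\Big\{\frac{s\kappa}r\sum_l|G_l|,\ \ b+\max_{v\in B\cup\{0\}}\frac{\langle\xi,v\rangle}r\Big\}.\end{aligned}$$
The first entry has mean $sb$ and standard deviation at most $s\kappa/\sqrt r$. The inner maximum is nonnegative and has mean at most $s\kappa\sqrt{2\ln(\Lambda+1)/r}$. With (3.4) and (3.5), this gives (3.3). ∎

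The last lemma converts an average guarantee into one that holds outside a short list, which can be computed from the data. It uses pairwise independence in the manner of the leftover hash lemma [8]. It is essential that $\Lambda$ does not depend on $U$.

**Lemma 3.5.** *Let $(K_e)_{e\in\mathcal E}$ be $T$-learnable and $\varepsilon>0$. There is $\Lambda$ such that, for every finite set $U$, there exist*

- *subsets $J_u$, $u\in U$, of one box, with $w(J_u)=\operatorname{ave}_ew(K_e)$;*
- *rules $\hat k_u\in J_u$;*
- *a statistic $\hat f\in\mathbb R^U$ with countably many values, and a statistic $\hat B\subseteq U$ with $|\hat B|\le\Lambda$,*

*all based on one observation $\theta+g$, such that for every $\theta$,*
$$\mathsf E\max_u\big|\hat f(u)-M_{J_u}(\theta)\big|\le3\varepsilon,\tag{3.8}$$
$$\mathsf E\max_u\big[M_{J_u}(\theta)-\langle\theta,\hat k_u\rangle-b\mathbf 1_{\hat B}(u)\big]\le T+7\varepsilon.\tag{3.9}$$

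**Proof.** By Lemma A.1, after adding $\varepsilon$ to both bounds in (2.1), we may assume that all the rules there have Lipschitz regrets and realized regrets of uniformly bounded variance.

Let $\pi_1,\dots,\pi_Q$ list all maps $U\to\mathcal E$, each the same number of times. Define
$$J_u:=\frac1Q\big(K_{\pi_1(u)}\times\dots\times K_{\pi_Q(u)}\big).$$
These sets lie in one box and have the required width. Write $\theta=(\theta_1,\dots,\theta_Q)$ and $a(i,e)=\rho_{\delta_e}(\theta_i)$. Applying the rules $\delta_e$ block by block gives a rule on $J_u$ with regret
$$\bar\rho(u)=\frac1Q\sum_ia(i,\pi_i(u)).$$
Applying the rules $\delta'_e$ instead gives regret at most $T+b+\varepsilon$.

Equip functions of $(i,e)$ with the inner product $Q^{-1}\sum_{i,e}a\,a'$. The functions
$$\chi_u(i,e)=\mathbf 1\{\pi_i(u)=e\}-1/|\mathcal E|$$
have norm at most $1$. They are orthogonal, because for $u\ne u'$ the equality $\pi_i(u)=\pi_i(u')$ holds for a fraction $1/|\mathcal E|$ of the indices $i$. Also
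$$\|a\|\le|\mathcal E|(T+\varepsilon),\qquad\bar\rho(u)\le T+\varepsilon+\langle a,\chi_u\rangle.$$
By Bessel's inequality, $\bar\rho(u)>T+2\varepsilon$ for at most
$$\Lambda:=\big\lceil|\mathcal E|^2(T+\varepsilon)^2/\varepsilon^2\big\rceil$$
values of $u$.

Lemma A.2 provides estimators of the Lipschitz functions $M_{K_e}$ and $\rho_{\delta_e}$ with bias at most $\varepsilon$ and uniformly bounded variance. Averaging them over the independent blocks gives estimators $\hat f(u)$ of $M_{J_u}(\theta)$ and $\hat\rho(u)$ of $\bar\rho(u)$, with variance $O(1/Q)$. Take $Q$ so large that, uniformly in $\theta$:

- for each of these two estimators, the largest error over $u$ has mean at most $2\varepsilon$;
- the largest deviation between realized regret and regret, over the $2|U|$ blockwise rules, has mean at most $\varepsilon$.

Rounding $\hat f$ to multiples of $\varepsilon$ gives (3.8).

Let $\hat B$ consist of the $\min(\Lambda,|U|)$ elements with the largest values of $\hat\rho$. Let $\hat k_u$ use the rules $\delta'_e$ if $u\in\hat B$, and the rules $\delta_e$ otherwise. If $u\notin\hat B$, then some $u'$ among the $\Lambda+1$ elements of $\hat B\cup\{u\}$ has $\bar\rho(u')\le T+2\varepsilon$. Since $\hat\rho(u)\le\hat\rho(u')$,
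$$\bar\rho(u)\le T+2\varepsilon+2\max_U|\hat\rho-\bar\rho|.$$
Adding the errors proves (3.9). ∎

**Proof of Proposition 2.8.** Choose the parameters in the following order. First take $\Lambda$ from Lemma 3.5. Then take $r$ and $N$ for which Lemmas 3.3 and 3.4 hold. Finally take the sets $J_v$ of Lemma 3.5 with $U=\{-1,1\}^r$. For $e\in\mathcal E_{r,N}$, let
$$K'_e:=\Big\{\Big(\frac{v_1e_1}r,\dots,\frac{v_re_r}r,\ k\Big):v\in\{-1,1\}^r,\ k\in J_v\Big\}.$$
The first $rN$ coordinates are $\pm1/(r\sqrt N)$, so these sets lie in one box. To bound the width from below, choose $v_l=\operatorname{sgn}\langle g_l,e_l\rangle$ and then the best $k\in J_v$. The two choices depend on independent coordinates of $g$. They contribute $\sqrt{2/\pi}$ and the common width of the sets $J_v$, as required.

Write the parameter as $(\theta,\theta')$, with $\theta\in(\mathbb R^N)^r$. From the observation of $\theta'$, compute $\hat f$, $\hat B$ and all the $\hat k_u$. For any $v$, the point of $K'_e$ determined by $v$ and $\hat k_v$ has realized regret at most
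$$\ell_{\hat f,\hat B}(t(e),v)+2\max_u\big|\hat f(u)-M_{J_u}(\theta')\big|+\max_u\big[M_{J_u}(\theta')-\langle\theta',\hat k_u\rangle-b\mathbf 1_{\hat B}(u)\big].$$
The last two terms have total mean at most $T+13\varepsilon$.

The observation of $\theta$ is independent of $(\hat f,\hat B)$, which takes countably many values. We may therefore condition on this pair and choose $v$ in either of two ways.

- Lemma 3.4 gives rules whose regret, averaged over $e$, is at most $T+b+14\varepsilon$.
- For fixed $e$, the vector $(\langle\theta_l+g_l,e_l\rangle)_l$ is $t(e)$ plus a standard normal vector. Lemma 3.3 gives a rule with regret at most $T+2b+13\varepsilon$.

So the new family is $(T+b+14\varepsilon)$-learnable, and $\varepsilon$ was arbitrary. ∎

**Proof of Theorem 2.3.** The family whose only member is $\{1\}\subset\mathbb R$ is $0$-learnable. Apply Proposition 2.8 to it $j$ times, with $\varepsilon=b/j$. By the second inequality in (2.1), any member $K$ of the resulting family satisfies
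$$R(K)\le(j+2)b,\qquad w(K)\ge j\sqrt{2/\pi}.$$
Thus $R(K)\le(1+2/j)\kappa\,w(K)$.

The box containing $K$ has rational $a_x^2$, say $a_x^2=n_x/n$ with integers $n_x,n$. Replace the coordinate $k_x$ by $n_x$ copies of $k_x/\sqrt{n_x}$. This linear isometric embedding preserves $R$ and $w$, and makes all coordinates equal in modulus. Its image is a multiple of $K(\mathcal H,p)$ with $p$ uniform. Proposition 2.1 completes the proof. ∎

**Proof of Corollary 2.4.** Let $K$ consist of the $n$ normalized rows of a Hadamard matrix, so that $w(K)\le\sqrt{2\ln n}$. Take $\theta=(1-\varepsilon)\sqrt{2\ln n}\,k$, with $k$ uniform on $K$. The Bayes rule maximizes $\langle Z,\cdot\rangle$, and it misses $k$ with probability tending to $1$. Hence $R(K)/w(K)\to1$.

Both $R$ and $w$ are additive under Cartesian products; for $R$, use product rules and product priors. Let $K'$ come from Theorem 2.3. As $a>0$ varies, the ratio for $K\times aK'$ takes every value strictly between the ratios for $K$ and $K'$. ∎

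**Proof of Corollary 2.5.** The first assertion follows from Propositions 2.1 and 2.2. For the second, we give one hypothesis an advantage just below the Gaussian supremum of its competitors, in the spirit of [10].

Take $K$ from Theorem 2.3. Replacing $K$ by $n^{-1}K^n$ preserves $R$ and $w$, and makes the common norm $D$ of its points arbitrarily small. Fix $a\in K$, and put
$$K^+=\{(k,k)/\sqrt2:k\in K\}\cup\{k_0\},\qquad k_0=(a,-a)/\sqrt2.$$
Up to scale, this again represents a class under the uniform marginal. The point $k_0$ is orthogonal to all the others. By Lemma 3.1, $R(K^+)\le sR(K)+C_sD$.

Write $w=w(K)$ and take $\theta=(1-\varepsilon)w\,k_0/D^2$. Every choice other than $k_0$ has regret $(1-\varepsilon)w$. Maximizing $\langle Z,\cdot\rangle$ rejects $k_0$ whenever
$$\max_{k\in K^+\setminus\{k_0\}}\langle g,k-k_0\rangle>(1-\varepsilon)w.$$
The left side has mean $w$ and, by the Gaussian Poincaré inequality, variance at most $2D^2$. By Chebyshev's inequality and the central limit theorem for the statistic $S$ of Appendix B, every ERM satisfies
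$$\liminf_m\frac{\sqrt m\sup_\beta\mathfrak R_m}{c(\mathcal H,p)}\ge\frac{(1-\varepsilon)w\,\big(1-2D^2/(\varepsilon w)^2\big)}{sR(K)+C_sD}.$$
Let $D\to0$, then $s\downarrow1$ and $\varepsilon\downarrow0$, and finally $j\to\infty$. ∎

## Appendix A. Regularity of rules and estimators

**Lemma A.1.** *Let $K$ have diameter $D$. For every rule $\delta$ and every $\varepsilon>0$, there are a rule $\tilde\delta$ and a number $A$ such that $\rho_{\tilde\delta}\le\rho_\delta+\varepsilon$ and*
$$M_K(\theta)-\langle\theta,\tilde\delta(z)\rangle\le A+D\|z-\theta\|\quad\text{for all }z,\theta.\tag{A.1}$$
*In particular, the realized regret of $\tilde\delta$ has uniformly bounded variance, and $\rho_{\tilde\delta}$ is Lipschitz. The same holds at any noise level.*

**Proof.** Let $k(z)$ maximize $\langle z,\cdot\rangle$ on $K$. Replace $\delta(z)$ by $k(z)$ whenever $\langle z,k(z)-\delta(z)\rangle>A$. This ensures (A.1). It increases the regret by at most $\mathsf E(D\|g\|-A)_+$, which is below $\varepsilon$ for large $A$.

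The left side of (A.1) is $D$-Lipschitz in $\theta$. The regret is its integral against the normal density centered at $\theta$. Differentiating that density, we see that $\rho_{\tilde\delta}$ has Lipschitz constant at most $D+\mathsf E(A+D\|g\|)\|g\|$. Other noise levels follow by scaling. ∎

**Lemma A.2.** *For every Lipschitz $F:\mathbb R^n\to\mathbb R$ and every $\varepsilon>0$, there is a Lipschitz $\tilde F$ with $|\mathsf E\tilde F(\theta+g)-F(\theta)|\le\varepsilon$ for all $\theta$. The variance of $\tilde F(\theta+g)$ is bounded uniformly in $\theta$.*

**Proof.** We use a deconvolution kernel [15]. Take a real even Schwartz function $\psi$ with integral $1$ and compactly supported Fourier transform. After rescaling $\psi$, we have $|F*\psi-F|\le\varepsilon$. Let $\tilde\psi$ be the Schwartz function with Fourier transform $\hat\psi(\xi)e^{\|\xi\|^2/2}$. Then $\tilde F=F*\tilde\psi$ is Lipschitz, and $\mathsf E\tilde F(\theta+g)=(F*\psi)(\theta)$. The variance bound follows from the Lipschitz property. ∎

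## Appendix B. Gaussian form of $c(\mathcal H,p)$

We prove Proposition 2.1. Let $K=K(\mathcal H,p)$, and associate with the $i$th example the vector
$$\xi_i=\big(Y_i\mathbf 1\{X_i=x\}/\sqrt{p_x}\big)_{x\in\mathcal X}.$$
It is bounded, has mean $\mu=(\sqrt{p_x}\beta_x)_x$, and has covariance $I-\mu\mu^{\mathsf T}$. Put $\theta=\sqrt m\,\mu$ and $S=m^{-1/2}\sum_i\xi_i$. By (1.1), $\sqrt m$ times the excess risk of the hypothesis corresponding to $k$ is $M_K(\theta)-\langle\theta,k\rangle$. An ERM maximizes $\langle S,k\rangle$.

*Lower bound.* Fix a prior with masses $\pi_a$ at finitely many points $\theta_a$. These points correspond to admissible biases for large $m$. Their likelihood ratios with respect to $\beta=0$ are
$$L_a=\prod_i\big(1+\langle\theta_a,\xi_i\rangle/\sqrt m\big).$$
Under $\beta=0$, they converge jointly in law to $\exp(\langle\theta_a,g\rangle-\|\theta_a\|^2/2)$, and $\mathsf EL_a^2\le e^{\|\theta_a\|^2}$. So the rescaled Bayes risk
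$$\mathsf E\min_{k\in K}\sum_a\pi_aL_a\big(M_K(\theta_a)-\langle\theta_a,k\rangle\big)$$
converges to its Gaussian counterpart. The minimax theorem gives $\liminf_m\sqrt m\inf_L\sup_\beta\mathfrak R_m\ge R(K)$.

*Upper bound.* Let $\gamma$ be an independent standard normal variable, and put $S'=S+\gamma S/\sqrt m$. Along any sequence of biases, $z_m=S'-\theta$ has bounded second moments and converges in law to $g$. To see this, pass to a subsequence along which $\mu$ converges; the added term then supplies the missing covariance $\mu\mu^{\mathsf T}$.

Fix $s>1$. Take a rule for noise level $s$ that satisfies (A.1) and has regret at most $sR(K)+\varepsilon$. Apply it to $S'+\sqrt{s^2-1}\,g'$, with an independent standard normal vector $g'$. Let $\Gamma_\theta(z)$ be its conditional expected regret given $z_m=z$.

By (A.1) and the Gaussian smoothing, $\Gamma_\theta(z)$ and $\|\nabla\Gamma_\theta(z)\|$ are at most $C(1+\|z\|)$, uniformly in $\theta$. Hence
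$$\sup_\vartheta\big|\mathsf E\Gamma_\vartheta(z_m)-\mathsf E\Gamma_\vartheta(g)\big|\to0.$$
Since $\mathsf E\Gamma_\vartheta(g)\le sR(K)+\varepsilon$, letting $s\downarrow1$ and $\varepsilon\downarrow0$ gives the matching upper bound.

*Empirical risk minimizers.* Let $k^*$ be optimal for $\theta$, and let $\hat k$ maximize $\langle S,\cdot\rangle$. Then $\langle\theta,k^*-\hat k\rangle\le\langle S-\theta,\hat k-k^*\rangle$. Taking expectations and using Jensen's inequality in $\gamma$, we obtain
$$\sqrt m\,\mathfrak R_m\le\mathsf EM_K(S-\theta)\le\mathsf EM_K(z_m)\to w(K)$$
along any sequence of biases. ∎
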